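\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The modified subgradient extragradient method can have dense orbits when the variational inequality has no solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Dong, Gibali and Jiang combined the subgradient extragradient method with a backtracking rule and the relaxed stepsize of the projection and contraction method. They proved weak convergence for monotone and Lipschitz continuous variational inequalities which have a solution. For the proximal point method with a constant stepsize, such a theorem is one half of an alternative: when there is no solution, the norms of the iterates tend to infinity.

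We prove that their method obeys this alternative in finite dimension, and that in every Hilbert space it does so outside a set of iterations of density zero. The exceptional iterations cannot be removed. Let the space be separable and infinite-dimensional, let the relaxation factor lie in $(1,2)$, and let the backtracking parameters be arbitrary. We construct an unconstrained problem with a cocoercive mapping for which the iterates are dense in the whole space. For all sufficiently large $L$, this is the behavior of a generic $1/L$-cocoercive mapping in the topology of pointwise convergence.

\section{Introduction}

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\HH$, and let $F:\HH\to\HH$. The variational inequality (VI) problem asks for $x^*\in C$ with
\begin{equation}\label{VI}
\ip{F(x^*)}{x-x^*}\ge0\quad\text{for all }x\in C.
\end{equation}
Its solution set is denoted by $SOL(C,F)$. If $C$ is unbounded, this set may be empty even for a monotone and Lipschitz continuous $F$, and one would like an iterative method to reveal this.

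For one class of methods the matter is classical. If an averaged nonexpansive mapping has no fixed point, then the norms of its iterates tend to infinity and the differences of consecutive iterates converge; see Pazy \cite{Pazy} and Baillon, Bruck and Reich \cite{BBR}. This covers the proximal point method with a constant stepsize, and results of this kind are the basis of infeasibility detection by first-order methods \cite{ADLL,BGSB}. Averaging is needed here: Edelstein \cite{Edelstein} found an isometry of $\ell^2$ without fixed points which has a recurrent orbit.

A second class descends from the extragradient method \cite{Korpelevich} and chooses its stepsizes adaptively, so that the iteration mapping need not even be continuous. We study the following method of Dong, Gibali and Jiang \cite{DGJ}. It uses a backtracking rule in the manner of Khobotov \cite{Khobotov}, the half-space of Censor, Gibali and Reich \cite{CGR}, and the stepsize of He \cite{He} and Sun \cite{Sun}.

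\begin{algorithm}\label{MSEM}\textbf{(The modified subgradient extragradient method)}
Fix $\sigma>0$, $\rho,\mu\in(0,1)$, $\gamma\in(0,2)$ and $x^0\in\HH$.

\textbf{Step 1}: Let $\alpha_k$ be the first of the numbers $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which the point $y^k=P_C(x^k-\alpha_kF(x^k))$ satisfies
\begin{equation}\label{test}
\alpha_k\|F(x^k)-F(y^k)\|\le\mu\|x^k-y^k\|.
\end{equation}
Stop if $y^k=x^k$.

\textbf{Step 2}: Put $n^k=x^k-\alpha_kF(x^k)-y^k$, $d^k=n^k+\alpha_kF(y^k)$ and $T_k=\{w\mid\ip{n^k}{w-y^k}\le0\}$. Compute
\[
x^{k+1}=P_{T_k}(x^k-\beta_kF(y^k)),\qquad \beta_k=\gamma\rho_k\alpha_k,\qquad
\rho_k=\frac{\ip{x^k-y^k}{d^k}}{\|d^k\|^2}.
\]
\end{algorithm}

The range $\gamma\in[1,2)$ is recommended in \cite{DGJ}, and the experiments there use $\gamma=1.99$. For $C=\HH$ the algorithm coincides with the projection and contraction method, whose unrelaxed stepsize has recently been studied as a Polyak-type rule \cite{YCGL}.

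\begin{theorem}{\rm\cite{DGJ}}\label{thDGJ}
If $F$ is monotone and Lipschitz continuous and $SOL(C,F)\ne\emptyset$, then the iterates of Algorithm \ref{MSEM} converge weakly to a solution of \eqref{VI}.
\end{theorem}

For unsolvable problems, the results we know for related methods with variable stepsizes and inexact steps say that the iterates are unbounded \cite{Rock76,SS1}. This still allows them to come back, and leaves the following question.
\vskip 2mm

\textbf{Can Theorem \ref{thDGJ} be improved to an alternative, in which the iterates either converge weakly to a solution or tend to infinity in norm?}
\vskip 2mm

The answer is affirmative in finite dimension. In a general Hilbert space, the iterates of an unsolvable problem visit each bounded set with frequency zero (Theorem \ref{thEscape}). Our main result, Theorem \ref{thDense}, shows that they may nevertheless visit \emph{every} ball infinitely often. It holds in separable infinite-dimensional spaces, with $C=\HH$, for all $\gamma\in(1,2)$ and all $\sigma,\rho,\mu$. The mapping $F$ is $1/L$-cocoercive, where $\sigma L$ exceeds a constant depending on $\gamma$ and $\mu$; some lower bound on $\sigma L$ is shown to be necessary. Thus every point of the space can be a strong cluster point of the method, although no point is a solution. We know of no earlier example of this kind for an extragradient-type method.

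Several of our tools have precedents. The return along a very large circle is Edelstein's idea \cite{Edelstein}. Prescribing an orbit and then extending the mapping goes back to Genel and Lindenstrauss \cite{GL}, and Gaussian kernels also occur in a counterexample of Bauschke and Tung \cite{BT}. Ravasini and Thimm \cite{RT} proved that a generic nonexpansive mapping of $\ell^2$, in the topology used here, has no fixed point. The new part is a way of raising the speed of the iterates from an arbitrarily small value to an arbitrarily large one, and then stopping them at a prescribed point.

Section \ref{SecPre} collects the facts we use. The positive results are proved in Section \ref{SecEsc}, and the dense orbits are constructed in Section \ref{SecDense}. Section \ref{SecFin} lists the cases which remain open.

\section{Preliminaries}\label{SecPre}

We write $P_D$ for the metric projection onto a closed convex set $D$, and $N_D$ for its normal cone.

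\begin{lemma}{\rm\cite{BC,Rock70}}\label{lemA}
Let $F:\HH\to\HH$ be monotone and continuous. Then $A=F+N_C$ is maximal monotone and $A^{-1}(0)=SOL(C,F)$. In particular, the closure of the range of $A$ is convex, and if $v^j\in A(y^j)$, $y^j\rightharpoonup y$ and $v^j\to0$, then $0\in A(y)$.
\end{lemma}

\begin{definition}
For $L>0$, let $\FL$ be the set of \texttt{$1/L$-cocoercive} mappings of $\HH$, that is, those with
\[
\ip{F(x)-F(x')}{x-x'}\ge\tfrac1L\|F(x)-F(x')\|^2\quad\text{for all }x,x'\in\HH.
\]
We give $\FL$ the topology of pointwise convergence in norm.
\end{definition}

These mappings are monotone and $L$-Lipschitz continuous, so $(F,x)\mapsto F(x)$ is continuous. If $\{z_j\}$ is dense in $\HH$, the topology is induced by the complete metric $\sum_j2^{-j}\min\{1,\|F(z_j)-F'(z_j)\|\}$. Hence Baire's theorem applies when $\HH$ is separable.

\begin{definition}
A \texttt{pair} $\pi=(x,u)\in\HH\times\HH$ consists of a point $x$ and a value $u$. For $\pi'=(x',u')$ put
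\[
Q(\pi,\pi')=\ip{u-u'}{x-x'}-\tfrac1L\|u-u'\|^2.
\]
For a set $\DD$ of pairs, $\ell(\DD)\in[0,\infty]$ is the Lipschitz constant of the relation $x\mapsto x-\frac2Lu$, $(x,u)\in\DD$. If $\DD$ is the graph of $F$, we write $\ell(F)$.
\end{definition}

Since $\frac4LQ(\pi,\pi')=\|x-x'\|^2-\|x-x'-\frac2L(u-u')\|^2$, we have $\ell(\DD)\le1$ exactly when $Q\ge0$ on $\DD\times\DD$. In particular $\FL=\{F\mid\ell(F)\le1\}$. The Kirszbraun--Valentine extension theorem takes the following form.

\begin{lemma}{\rm\cite{Valentine}}\label{lemK}
If $\ell(\DD)<\infty$, then $\DD$ lies in the graph of a mapping $F:\HH\to\HH$ with $\ell(F)=\ell(\DD)$.
\end{lemma}

If $\ell(F)<1$, then $F$ is strongly monotone, and it is bijective by the contraction principle. Such mappings are dense in $\FL$. Indeed, for $F\in\FL$, $q\in\HH$ and $t\in(0,1)$,
\begin{equation}\label{Ft}
F_t(x)=(1-t)F(x)+\tfrac{tL}2(x-q)\quad\text{satisfies}\quad\ell(F_t)\le1-t.
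\end{equation}

\section{The Method on Problems without Solutions}\label{SecEsc}

Throughout this section we assume the following.

\begin{condition}\label{c1}
$SOL(C,F)=\emptyset$.
\end{condition}

\begin{condition}\label{c2}
$F$ is monotone and $L$-Lipschitz continuous on $\HH$.
\end{condition}

Write $\delta_k=\|x^k-y^k\|$. By Condition \ref{c1}, $\delta_k>0$ for all $k$. The first lemma does not use that condition. It says that Algorithm \ref{MSEM} is a hybrid proximal extragradient method in the sense of Solodov and Svaiter \cite{SS2}.

\begin{lemma}\label{lemHPE}
Under Condition \ref{c2}, the numbers $\alpha_k$ and $\beta_k$ are bounded away from zero, and $\beta_k\le\bar\beta:=2\sigma/(1-\mu)$. Moreover, with $c=\gamma(2-\gamma)(1-\mu)^2/(1+\mu)^2$,
\begin{equation}\label{HPE}
x^{k+1}=x^k-\beta_kv^k,\qquad v^k\in A(y^k),\qquad\|x^{k+1}-y^k\|^2\le(1-c)\delta_k^2,
\end{equation}
and for every $z\in\HH$,
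\begin{equation}\label{Fejer}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\beta_k\ip{v^k}{y^k-z}-c\,\delta_k^2.
\end{equation}
\end{lemma}

\textit{Proof.}
Every trial stepsize not exceeding $\mu/L$ is accepted, so $\alpha_k\ge\min\{\sigma,\mu\rho/L\}$. By \eqref{test}, $\|d^k-(x^k-y^k)\|\le\mu\delta_k$. Hence $\ip{x^k-y^k}{d^k}\ge(1-\mu)\delta_k^2$ and $(1-\mu)\delta_k\le\|d^k\|\le(1+\mu)\delta_k$, which gives the bounds on $\beta_k$.

The projection onto $T_k$ subtracts a nonnegative multiple of $n^k\in N_C(y^k)$, so $v^k\in A(y^k)$. Since $P_{T_k}(y^k+\gamma\rho_kn^k)=y^k$ and $P_{T_k}$ is nonexpansive,
\[
\|x^{k+1}-y^k\|^2\le\|x^k-y^k-\gamma\rho_kd^k\|^2
=\delta_k^2-\gamma(2-\gamma)\rho_k^2\|d^k\|^2\le(1-c)\delta_k^2.
\]
Finally, \eqref{Fejer} follows from the identity
\[
\|x^{k+1}-z\|^2-\|x^k-z\|^2=\|x^{k+1}-y^k\|^2-\delta_k^2-2\beta_k\ip{v^k}{y^k-z}.\quad\Box
\]

By \eqref{HPE}, the quantities $\delta_k$, $\|v^k\|$ and $\|x^{k+1}-x^k\|$ are within constant factors of each other.

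\begin{lemma}\label{lemVisit}
Assume Conditions \ref{c1} and \ref{c2}, and suppose that $J=\{k\mid\|x^k\|\le R\}$ is infinite. Then $\inf_{k\in J}\delta_k>0$, and $\frac1N\sum_{k<N}\delta_k^2\to0$ as $N\to\infty$ in $J$.
\end{lemma}

\textit{Proof.}
If $\delta_k\to0$ along a subsequence of $J$, then $v^k\to0$ and $y^k$ is bounded along it. Lemma \ref{lemA} then produces a solution, which is excluded.

Let $v$ be the element of least norm in the closure of the range of $A$. By convexity $\ip{v^k}{v}\ge\|v\|^2$. If $v\ne0$, then $\ip{x^k}{v}\to-\infty$ and $J$ is finite. Thus $v=0$, and for each $\varepsilon>0$ there are $z$ and $w\in A(z)$ with $\|w\|\le\varepsilon$. Monotonicity and \eqref{Fejer} give
\begin{align*}
\|x^{k+1}-z\|^2&\le\|x^k-z\|^2+2\bar\beta\varepsilon(\|x^k-z\|+\delta_k)-c\,\delta_k^2\\
&\le\big(\|x^k-z\|+\bar\beta\varepsilon/\sqrt c\,\big)^2.
\end{align*}
As $\varepsilon$ is arbitrary, $\|x^k\|=o(k)$, and hence also $\|y^k\|=o(k)$.

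Put $\Lambda=\sum_{k<N}\beta_k$ and $\bar y=\Lambda^{-1}\sum_{k<N}\beta_ky^k$. Then $\|\bar y\|=o(N)$ and
\[
\sum_{k<N}\beta_k\ip{v^k}{y^k-\bar y}=\frac1{2\Lambda}\sum_{i,j<N}\beta_i\beta_j\ip{v^i-v^j}{y^i-y^j}\ge0.
\]
Summing \eqref{Fejer} with $z=\bar y$, we get for $N\in J$
\[
c\sum_{k<N}\delta_k^2\le\|x^0-\bar y\|^2-\|x^N-\bar y\|^2\le\|x^0\|^2+2(\|x^0\|+R)\|\bar y\|=o(N).\quad\Box
\]

\begin{theorem}\label{thEscape}
Under Conditions \ref{c1} and \ref{c2}, the iterates of Algorithm \ref{MSEM} have the following properties.
\begin{itemize}
\item[{\rm(a)}] For every $R$, the number of $k<N$ with $\|x^k\|\le R$ is $o(N)$.
\item[{\rm(b)}] If $\HH$ is finite-dimensional, then $\|x^k\|\to\infty$.
\item[{\rm(c)}] If $C=\HH$, $F\in\FL$, $\gamma\in[1,2)$ and $\sigma L\le1/3$, then $\|x^k\|\to\infty$.
\end{itemize}
\end{theorem}

\textit{Proof.}
(a) We may assume that the set $J$ of Lemma \ref{lemVisit} is infinite. The lemma gives the claim as $N\to\infty$ in $J$. For other $N$, apply it to the last element of $J$ before $N$.

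In (b) and (c), suppose that $\liminf\|x^k\|<\infty$. By Lemma \ref{lemVisit}, there is a subsequence with $\delta_{k_j}\to0$, and $\|x^{k_j}\|\to\infty$ along any such subsequence.

(b) We may assume that $y^{k_j}/\|y^{k_j}\|\to u$. Divide $\ip{v^{k_j}-v^k}{y^{k_j}-y^k}\ge0$ by $\|y^{k_j}\|$ and let $j\to\infty$. This gives $\ip{v^k}{u}\le0$ for every $k$. So $\ip{x^k}{u}$ is nondecreasing, and it tends to infinity along $k_j$. Hence $\|x^k\|\to\infty$, a contradiction.

(c) It suffices to show that $\|F(x^k)\|=\delta_k/\alpha_k$ is nonincreasing, since then $\delta_k\to0$ along the whole sequence. Put $b=F(y^k)$, $p=F(x^k)-b$ and $q=b-F(x^{k+1})$, so that
\begin{equation}\label{res}
\|F(x^k)\|^2-\|F(x^{k+1})\|^2=2\ip{p+q}{b}+\|p\|^2-\|q\|^2.
\end{equation}
Monotonicity at $x^k,x^{k+1}$ gives $\ip{p+q}{b}\ge0$, which settles the case $\|q\|\le\|p\|$. Let $\|q\|>\|p\|$. Cocoercivity at $x^k,y^k$ gives $\ip pb\ge2\|p\|^2$. Thus $\rho_k=1+\ip pb/\|b\|^2\in[1,3/2]$ and $0\le\beta_k-\alpha_k\le2\alpha_k$. Cocoercivity at $y^k,x^{k+1}$ gives
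\[
(\beta_k-\alpha_k)\ip qb\ge3\alpha_k\|q\|^2+\alpha_k\ip pq\ge2\alpha_k\|q\|^2.
\]
Therefore $\ip qb\ge\|q\|^2$, and \eqref{res} is nonnegative. $\Box$
\vskip 2mm

By the usual diagonal argument, (a) means that $\|x^k\|\to\infty$ outside a set of indices of density zero.

\section{Dense Orbits}\label{SecDense}

From now on $\HH$ is separable and infinite-dimensional, $C=\HH$ and $\gamma\in(1,2)$. Replacing $F$ by $\sigma F$, we take $\sigma=1$ in the lemmas. With $a^k=F(x^k)$ and $b^k=F(y^k)$, an iteration reads
\begin{equation}\label{unc}
\begin{gathered}
y^k=x^k-\alpha_ka^k,\qquad\|a^k-b^k\|\le\mu\|a^k\|,\\
x^{k+1}=x^k-\beta_kb^k,\qquad\beta_k=\gamma\alpha_k\frac{\ip{a^k}{b^k}}{\|b^k\|^2}.
\end{gathered}
\end{equation}

We first fix constants which depend only on $\gamma$ and $\mu$. Let $\tau=(\gamma-1)/(4\gamma)$ and $\chi=(3-\gamma)/(2\gamma)$. Choose $\beta\in(1,\gamma)$ close enough to $\gamma$ for the inequality below to hold, and put
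\begin{equation}\label{const}
\nu=\sqrt{\frac{\beta(1-\beta/\gamma)}{\chi}}\le\frac{\tau\mu}{10},\qquad
\kappa=\frac{\tau\nu^2}{200},\qquad L_0=\frac{16}{\tau^2\kappa}.
\end{equation}
In the lemmas we assume that $L\ge L_0$.

Our aim is to steer the iterates to a given target while hardly changing $F$ on a given finite set. The test in \eqref{unc} overlooks an oscillation which is small compared with the current speed. We use such an oscillation to pay for small violations of monotonicity in the other coordinates. The next subsection shows that these violations suffice to reach any speed.

\subsection{An Accelerating Polygon}

\begin{lemma}\label{lemBase}
For each $\varepsilon\in(0,1)$ there are $h\in(0,1]$ and vectors $U_0=0,U_1,U_2,\dots$ in a Hilbert space such that, with $D_t=U_{t+1}-U_t$,
\begin{equation}\label{base1}
1-\varepsilon\le\|D_t\|^2\le1,\qquad0\le\ip{D_t}{U_t}\le1/h,\qquad\|U_t\|^2\le2t/h,
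\end{equation}
\begin{equation}\label{base2}
\ip{D_t-D_{t'}}{\xi-\xi'}\ge-\varepsilon\quad\text{for all }\xi\in[U_t,U_{t+1}],\ \xi'\in[U_{t'},U_{t'+1}].
\end{equation}
\end{lemma}

\textit{Proof.}
Regard the complex $L^2$ space of the standard Gaussian measure on $\mathbb R$ as a real Hilbert space, and let $u(\varphi)$ be the function $x\mapsto xe^{i\varphi x}$. Then
\[
\ip{u(\varphi)}{u(\varphi')}=\psi(\varphi-\varphi'),\qquad\psi(a)=(1-a^2)e^{-a^2/2}.
\]
These are unit vectors, and $\|u(\varphi)-u(\varphi')\|\le\sqrt3\,|\varphi-\varphi'|$. Define the unit speed curve
\[
\Gamma(t)=\int_0^tu(\sqrt{2r})\,dr=\int_0^{\sqrt{2t}}\varphi\,u(\varphi)\,d\varphi.
\]
Let $t\ge t'\ge0$, $\varphi=\sqrt{2t}$, $\varphi'=\sqrt{2t'}$ and $a=\varphi-\varphi'$. Since $re^{-r^2/2}$ is a primitive of $\psi(r)$,
\begin{equation}\label{G1}
\ip{\dot\Gamma(t)}{\Gamma(t)}=\int_0^\varphi(\varphi-r)\psi(r)\,dr=1-e^{-t},
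\end{equation}
\begin{equation}\label{G2}
\begin{aligned}
\ip{\dot\Gamma(t)-\dot\Gamma(t')}{\Gamma(t)-\Gamma(t')}
&=\int_0^a(\varphi'+r)\big(\psi(a-r)-\psi(r)\big)\,dr\\
&=\int_0^a(a-2r)\psi(r)\,dr=\Psi(a),
\end{aligned}
\end{equation}
where $\Psi(a)=2-(2+a^2)e^{-a^2/2}$. Note that $\Psi(0)=0$ and $\Psi'(a)=a^3e^{-a^2/2}>0$ for $a>0$.

Put $U_t=\Gamma(th)/h$ for integers $t\ge0$. Then $D_t$ is the mean of $\dot\Gamma$ over $[th,(t+1)h]$, so $1-\sqrt{6h}\le\|D_t\|\le1$. By \eqref{G1}, the number $\|U_{t+1}\|^2-\|U_t\|^2=2\ip{D_t}{U_t}+\|D_t\|^2$ is at most $2/h$. For $t\ge1$ it is at least $2(1-e^{-h})/h\ge1$. This proves \eqref{base1} for small $h$.

Let $a(r)=|\sqrt{2h(t+r)}-\sqrt{2h(t'+r)}|$. If $\xi,\xi'$ are the midpoints of their edges, then by \eqref{G2} the left side of \eqref{base2} equals
\[
\tfrac12\big(\|U_{t+1}-U_{t'+1}\|^2-\|U_t-U_{t'}\|^2\big)=\frac1h\int_0^1\Psi(a(r))\,dr.
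\]
Other choices of $\xi,\xi'$ change it by at most $\|D_t-D_{t'}\|\le\int_0^1\min\{2,2a(r)\}\,dr$. If $h\le\Psi(\varepsilon/2)/2$, then $\Psi(a)/h-\min\{2,2a\}\ge-\varepsilon$ for all $a\ge0$, and \eqref{base2} follows. $\Box$
\vskip 2mm

The algorithm will run through the next polygon backwards, from $t=T$ to $t=0$. Its squared speed gains a fixed amount on each dyadic time scale. A similar accumulation over scales occurs in lower bounds for the last iterate of the subgradient method \cite{HLPR}.

\begin{lemma}\label{lemAmp}
For every $M>0$ there are an integer $T$ and vectors $w_t$, $t\ge0$, in a Euclidean space, with $w_0=0$ and $w_t=0$ for $t\ge T$, such that the edges $\Delta_t=w_{t+1}-w_t$ satisfy
\begin{equation}\label{amp1}
\|\Delta_0\|\ge M,\qquad\|\Delta_t\|^2\le(1+\kappa)\|\Delta_{t+1}\|^2+\kappa,
\end{equation}
\begin{equation}\label{amp2}
\ip{\Delta_t-\Delta_{t'}}{\xi-\xi'}\ge-\kappa\big(1+\|\Delta_t\|^2+\|\Delta_{t'}\|^2\big)
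\end{equation}
for all $t,t'\ge0$, $\xi\in[w_t,w_{t+1}]$ and $\xi'\in[w_{t'},w_{t'+1}]$.
\end{lemma}

\textit{Proof.}
Apply Lemma \ref{lemBase} with $\varepsilon=\kappa/2$. For an integer $n\ge4/h$, let $c_t$ equal $1$ for $t\le n$, $2-t/n$ for $n\le t\le2n$, and $0$ for $t\ge2n$. Put $U_t^n=c_tU_t$. By \eqref{base1}, $\|U_t^n\|\le2\sqrt{n/h}$. The edges of this polygon are
\[
D_t^n=c_tD_t+(c_{t+1}-c_t)U_{t+1}.
\]
The last term has norm at most $2/\sqrt{hn}\le1$, so $\|D_t^n\|\le2$. For points $\xi,\xi'$ on the edges $t,t'$ we therefore have
\[
\ip{D_t^n-D_{t'}^n}{\xi-\xi'}\ge\ip{c_tD_t-c_{t'}D_{t'}}{c_tU_t-c_{t'}U_{t'}}-\frac{16}h-16.
\]
The inner product on the right equals
\[
c_tc_{t'}\ip{D_t-D_{t'}}{U_t-U_{t'}}+(c_t-c_{t'})\big(c_t\ip{D_t}{U_t}-c_{t'}\ip{D_{t'}}{U_{t'}}\big),
\]
which is at least $-1-1/h$. Hence
\begin{equation}\label{cut}
\ip{D_t^n-D_{t'}^n}{\xi-\xi'}\ge-34/h.
\end{equation}

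Let $n_l=2^l\lceil4/h\rceil$ and $\eta^2=\kappa h/68$. In the orthogonal sum of $m$ copies of the space, put $w_t=\eta(U_t^{n_1},\dots,U_t^{n_m})$ and $T=2n_m$. These vectors span a finite-dimensional space. At time $t$, call the copy $l$ \emph{full} if $t<n_l$, \emph{partial} if $n_l\le t<2n_l$, and \emph{empty} otherwise. At most one copy is partial at any time. If $m(t)$ copies are full, then
\[
(1-\varepsilon)\eta^2m(t)\le\|\Delta_t\|^2\le\eta^2(m(t)+4).
\]
Since $m(0)=m$ and $m(t)\le m(t+1)+1$, this gives \eqref{amp1} for large $m$.

The left side of \eqref{amp2} is a sum over the copies. At most two of them are partial at $t$ or $t'$, and by \eqref{cut} they contribute at least $-68\eta^2/h=-\kappa$. Those which are full at both times contribute at least $-\varepsilon\eta^2m(t)\ge-\kappa\|\Delta_t\|^2$. The remaining contributions are nonnegative, because $\ip{D_t}{\xi}\ge0$ for $\xi\in[U_t,U_{t+1}]$. $\Box$

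\subsection{Regular Runs}

The \emph{queries} of a run are the points at which $F$ is evaluated, including the rejected trial points. An iteration is \emph{regular} if $a^k\ne0$ and none of its tests holds with equality.

\begin{lemma}\label{lemOpen}
The set of $(F,x^0)\in\FL\times\HH$ whose first $N$ iterations are regular is open. On this set $\alpha_0,\dots,\alpha_{N-1}$ are locally constant, and $x^N$ and the preceding queries are continuous in $(F,x^0)$.
\end{lemma}

\textit{Proof.}
Use induction on the queries. Each test is a strict inequality between continuous functions of $(F,x^0)$, and an accepted test implies $b^k\ne0$. $\Box$

\begin{lemma}\label{lemZone}
Let $F\in\FL$, $x^0\in\HH$ and $\varepsilon>0$, and let $S\subset\HH$ be finite. There are a mapping $G$ with $\ell(G)<1$ and a closed ball $Z$ of positive radius with center $z$ such that
\begin{itemize}
\item $\|G(x)-F(x)\|<\varepsilon$ on $S$, and $G(x)=\kappa(x-z)$ on $Z$;
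\item all iterations of the run of $G$ from $x^0$ are regular, and $x^k\to z$.
\end{itemize}
\end{lemma}

\textit{Proof.}
All mappings involved are $L$-Lipschitz continuous. So, after decreasing $\varepsilon$ and moving a point of $S$ slightly, we may assume that $x^0\notin S$. Take $F_t$ from \eqref{Ft}, with $q\ne x^0$ and small $t$, so that $\|F_t-F\|<\varepsilon$ on $S$ and $F_t(x^0)\ne0$. Let $z$ be its zero. If $Z$ is small enough, then $x^0\notin Z$ and
\[
\DD=\{(x,F_t(x))\mid x\in S\}\cup\{(x,\kappa(x-z))\mid x\in Z\}
\]
has $\ell(\DD)<1$. Fix $\ell_1\in(\ell(\DD),1)$.

We run the algorithm and add a pair to $\DD$ whenever it makes a \emph{new} query, that is, one at which no value is prescribed yet. A new point has positive distance from the points of $\DD$. By Lemma \ref{lemK}, the values at this point which preserve $\ell(\DD)<\ell_1$ therefore include an open ball.

Suppose that $x^k$ is new. Let $Y$ be the span of $z$, $x^k$ and the finitely many points of $\DD$ outside $Z$. By Baire's theorem we can choose $a^k$ outside $Y$ and outside the nowhere dense sets
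\[
\{a\mid\|a-\kappa(x^k-\rho^ja-z)\|=\mu\|a\|\},\qquad j=0,1,\dots.
\]
The trial points are distinct and lie outside $Y$. Those in $Z$ do not give equality in the test. The others are new, and there we choose a value $b\notin Y+\mathbb Ra^k$ with $\|a^k-b\|\ne\mu\|a^k\|$. The backtracking ends, since the prescribed values are $L$-Lipschitz continuous. The point $x^{k+1}$ lies neither in $Y$ nor on the line $x^k+\mathbb Ra^k$. This is clear if $y^k$ was new, and otherwise it follows from $b^k=\kappa(x^k-z)-\kappa\alpha_ka^k$. Hence $x^{k+1}$ is new or belongs to $Z\setminus\{z\}$.

If $x^k\in Z\setminus\{z\}$, then $\alpha_k=1$ is accepted with strict inequality, since $\kappa<\mu$, and
\begin{equation}\label{line}
y^k-z=(1-\kappa)(x^k-z),\qquad x^{k+1}-z=(1-\gamma\kappa)(x^k-z).
\end{equation}
Thus all iterations are regular. Extend the resulting set of pairs to $G$ with $\ell(G)\le\ell_1$. By \eqref{Fejer}, $G(x^k)\to0$, and strong monotonicity gives $x^k\to z$. $\Box$

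\subsection{Steering the Iterates}

\begin{lemma}\label{lemSteer}
Let $F\in\FL$, $x^0,p\in\HH$ and $\varepsilon>0$, and let $S\subset\HH$ be finite. There are $\widetilde F\in\FL$ and $N$ such that $\|\widetilde F-F\|<2\varepsilon$ on $S$, the first $N$ iterations of the run of $\widetilde F$ from $x^0$ are regular, and $\|x^N-p\|<\varepsilon$.
\end{lemma}

\textit{Proof.}
We prescribe a finite run and then verify that $Q\ge0$ on its pairs. The parameters are chosen in the order $K$, $s$, $M$, $\omega$.
\vskip 2mm

\textbf{Step 1: the beginning of the run.}
Take $G$, $Z$ and $z$ from Lemma \ref{lemZone}. By \eqref{line}, the queries eventually lie on a line and approach $z$ monotonically. Choose a large $K$ and put $R=\|x^K-z\|$. Then $x^K\in\operatorname{int}Z$, and
\begin{equation}\label{margin}
Q\big((y^K,G(y^K)),(q,G(q))\big)\ge\kappa^3R^2/2
\end{equation}
whenever $q$ belongs to $S$ or is queried before $y^K$. Indeed, for the finitely many $q\notin Z$ the left side has a positive limit as $K\to\infty$, since $\ell(G)<1$. For $q\in Z$ and large $K$, either $q=z$ or $\|q-z\|\ge R$. In both cases $\|y^K-q\|\ge\kappa R$, and the left side is at least $\frac\kappa2\|y^K-q\|^2$.

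Let $E$ be a finite-dimensional subspace containing $p$, $z$, $S$, $G(S)$ and all queries and values of this run. Replace $G$ by $P_EGP_E\in\FL$. This changes neither the run nor the values on $S$ and $Z\cap E$. Choose a plane $\Pi\perp E$, identify it with $\mathbb C$, and put
\[
B(\zeta)=s+\lambda\zeta,\qquad\lambda=\omega^2+i\omega,\qquad G_{s,\omega}(x)=G(x)+B(P_\Pi x),
\]
where $s>0$ and $0<\omega\le1$. Since $\operatorname{Re}\lambda\ge|\lambda|^2/L$, we have $G_{s,\omega}\in\FL$. Also $G_{s,\omega}\to G$ as $(s,\omega)\to0$.

From now on, the queries up to $y^K$ are those of the run of $G_{s,\omega}$. The pairs $(q,G_{s,\omega}(q))$, where $q$ is in $S$ or is queried before $y^K$, are called \emph{old}. A bar denotes the component in $E$, and $\zeta_k$ denotes the component of $x^k$ in $\Pi$. Put $\hat b^K=G_{s,\omega}(y^K)$ and $r_K=\|\hat b^K\|$. By Lemma \ref{lemOpen}, for all small $s$ and $\omega$ the iterations $0,\dots,K$ are regular, and
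\begin{equation}\label{start}
\alpha_K=1,\qquad\bar x^K\in Z,\qquad\|\bar x^K-z\|\ge R/2,\qquad r_K\le2\kappa R.
\end{equation}
Moreover, \eqref{margin} remains true for the components in $E$, with $\kappa^3R^2/4$ on the right. Fix such an $s<\min\{\varepsilon,\varepsilon/C_0\}$, where $C_0$ is the constant in \eqref{return} below, which depends only on $\mu$.
\vskip 2mm

\textbf{Step 2: the principal part.}
Let $M$ be large, as specified below, and place the polygon of Lemma \ref{lemAmp} in a finite-dimensional subspace $W\perp E\oplus\Pi$. Let $e_k,f_k$ $(k>K)$ be an orthonormal system in $V=(E\oplus\Pi\oplus W)^\perp$. A hat denotes the component in $E\oplus\Pi\oplus W$.

At $y^K$ we prescribe the modified value
\[
b^K=\hat b^K-ge_{K+1},\qquad0\le g\le2\nu r_K,
\]
and we call $(y^K,b^K)$ the \emph{switching pair}. Define $\beta_K$ and $x^{K+1}$ by \eqref{unc}. For small $\omega$ we have $\|a^K-\hat b^K\|\le2\kappa r_K$. So the test is still passed strictly, $\beta_K\le3$, and
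\begin{equation}\label{betaK}
(1-\kappa)\beta_K\ge\gamma\,\frac{(1-\kappa)(1-2\kappa)}{1+4\nu^2}\ge\gamma(1-\tau)\ge1+\tau.
\end{equation}

For $k>K$ we shall arrange that $\alpha_k=1$ and $\beta_k=\beta$. With these values, let $N$ be the least integer with $\sum_{k<N}\beta_k\ge2\pi/\omega$. For small $\omega$ we have $K+T+3\le N\le7/\omega$. For $K<k<N$ define recursively
\begin{equation}\label{principal}
\begin{aligned}
\hat a^k&=\kappa(\bar x^k-z)+B(\zeta_k)+\tfrac s\beta\Delta_{N-k-1},\\
\hat b^k&=(1-\kappa)\kappa(\bar x^k-z)+(1-\lambda)B(\zeta_k)+\tfrac s\beta\Delta_{N-k-1},\\
\hat y^k&=\hat x^k-\hat a^k,\qquad\hat x^{k+1}=\hat x^k-\beta\hat b^k,\qquad r_k=\|\hat b^k\|.
\end{aligned}
\end{equation}
There is one exception: for $k=N-1$, the first terms of $\hat a^k$ and $\hat b^k$ are both replaced by $(\bar x^{N-1}-p)/\beta$. We examine the three components in turn.

In $E$ we have $\bar x^N=p$. The pairs with $K<k<N-1$ lie on the graph of $G$, over the segment $[z,\bar x^{K+1}]\subset Z$.

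In $W$ the component of $x^k$ is $sw_{N-k}$, which vanishes for $k=N$. Because $\beta>1$, the component of $y^k$ lies on the edge $s[w_{N-k-1},w_{N-k}]$.

In $\Pi$ all pairs lie on the graph of $B$, and $\zeta_0=0$. For $k\le N$,
\[
B(\zeta_k)=s\prod_{j<k}\big(1-\beta_j\lambda(1-\alpha_j\lambda)\big)
=s\exp\Big(-i\omega\sum_{j<k}\beta_j+O(\omega)\Big).
\]
The implied constant depends only on $\mu$, since $\beta_j\le\bar\beta$ and $N\omega^2\le7\omega$. Thus $|B(\zeta_k)|=s(1+O(\omega))$, and $B(\zeta_N)=s(1+O(\omega))$ by the choice of $N$. For small $\omega$ we obtain
\begin{equation}\label{return}
r_k\ge s/2\quad(K<k<N),\qquad|\zeta_N|=|B(\zeta_N)-s|/|\lambda|\le C_0s<\varepsilon.
\end{equation}

The form $Q$ splits as $Q_E+Q_\Pi+Q_W+Q_V$. The components in $E$ of all points and values lie in a bounded set which is independent of $M$ and $\omega$. So a constant $C_1$, independent of $M$ and $\omega$, bounds $|Q_E|$, $\|P_E\hat b^{N-1}\|^2$ and $2g^2/L$. Since $r_{N-1}\ge sM/2$, we can fix $M$ so that
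\begin{equation}\label{big}
C_1\le\kappa r_{N-1}^2.
\end{equation}
Then we fix $\omega$ so small that all the above holds, together with
\begin{equation}\label{slow}
\begin{aligned}
\|\hat a^k-\hat b^k\|&\le2\kappa r_k&&(K<k<N),\\
r_{k+1}^2&\le(1+\tau/2)r_k^2&&(K<k<N-1).
\end{aligned}
\end{equation}
The first inequality is read off from \eqref{principal}. For the second, the part of $r_k^2$ coming from $E$ decreases, except in the last iteration, and the part from $\Pi$ grows at most by the factor $1+\kappa$. With \eqref{amp1} and $s^2\le4r_k^2$, this gives $r_{k+1}^2\le(1+5\kappa)r_k^2$. For $k=N-2$ one must add $C_1$ on the right, and \eqref{big} yields the factor $(1+5\kappa)/(1-\kappa)\le1+\tau/2$.

It remains to fix $g$. Since $\Delta_{N-K-2}=0$, the number $r_{K+1}$ depends continuously on $g$, and $0<r_{K+1}\le2r_K$. As $\beta_K>1$, the intermediate value theorem gives $g\in[0,2\nu r_K]$ with $\beta_Kg=\nu r_{K+1}$.
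\vskip 2mm

\textbf{Step 3: the oscillation.}
Put $m_k=\nu r_k$ for $K<k<N$, and $m_N=0$. Complete the run by
\begin{equation}\label{noise}
\begin{aligned}
x^k&=\hat x^k+m_ke_k,&a^k&=\hat a^k+m_k\big((1-\theta_k)e_k-2f_k\big),\\
y^k&=\hat y^k+m_k(\theta_ke_k+2f_k),\quad&b^k&=\hat b^k+(m_ke_k-m_{k+1}e_{k+1})/\beta,
\end{aligned}
\end{equation}
for $K<k<N$, and by $x^N=\hat x^N$. Here
\[
\theta_k=1+\chi-\frac1\gamma\Big(1+\frac{m_{k+1}^2}{m_k^2}\Big)+\frac{\beta\ip{\hat a^k-\hat b^k}{\hat b^k}}{m_k^2}.
\]
By the choice of $g$, this agrees with the point $x^{K+1}$ defined in Step 2. Clearly $y^k=x^k-a^k$ and $x^{k+1}=x^k-\beta b^k$.

By \eqref{slow}, the last term of $\theta_k$ has modulus at most $4\kappa/\nu^2=\tau/50$, and $0\le m_{k+1}^2/m_k^2\le1+\tau/2$. Since $1+\chi-1/\gamma=1-2\tau$ and $1+\chi-2/\gamma=2\tau$, we get
\begin{equation}\label{theta}
\tau\le\theta_k\le1-\tau.
\end{equation}
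The components of $a^k$ and $b^k$ in $V$ have norm at most $3m_k$. Hence
\[
\|a^k-b^k\|\le(2\kappa+6\nu)r_k<\mu(1-2\kappa)r_k\le\mu\|a^k\|,
\]
so $\alpha_k=1$ is accepted with strict inequality. Moreover,
\begin{align*}
\ip{a^k}{b^k}-\frac\beta\gamma\|b^k\|^2
&=\Big(1-\frac\beta\gamma\Big)r_k^2+\ip{\hat a^k-\hat b^k}{\hat b^k}\\
&\quad+\frac{(1-\theta_k)m_k^2}\beta-\frac{m_k^2+m_{k+1}^2}{\beta\gamma}=0,
\end{align*}
by the definition of $\theta_k$ and the relation $\beta(1-\beta/\gamma)r_k^2=\chi m_k^2$. So \eqref{unc} does select $\beta_k=\beta$.

Let $\DD$ consist of the old pairs, the switching pair, and the pairs $(x^k,a^k)$ and $(y^k,b^k)$ with $K<k<N$. Any mapping whose graph contains $\DD$ produces this run, and its first $N$ iterations are regular. It is within $\varepsilon+s<2\varepsilon$ of $F$ on $S$, and $x^N=p+\zeta_N$. By \eqref{return} and Lemma \ref{lemK}, we only have to show that $Q\ge0$ on $\DD\times\DD$.
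\vskip 2mm

\textbf{Step 4: cocoercivity.}
Give the two pairs of iteration $k>K$ the \emph{weight} $r_k$, and give all other pairs the weight $0$. Consider two different pairs of $\DD$, with weights $r,r'$ and components $(\xi,u)$, $(\xi',u')$ in $V$.

By \eqref{noise} and \eqref{theta}, $\ip u\xi\ge\tau\nu^2r^2/2$, and likewise for the second pair. We also have $\ip u{\xi'}+\ip{u'}\xi\le0$. For the two pairs of one iteration $k>K$, this sum is $m_k^2(\theta_k(1-\theta_k)-4+1/\beta)<0$. In all other cases, a nonzero term can only come from the nonpositive coefficient of $e_{k+1}$ in $b^k$ and its positive coefficient in $x^{k+1}$ or $y^{k+1}$. Finally, $\|u\|\le3\nu r$, except that $\|u\|=g$ for the switching pair. Since $18/L\le\tau/4$,
\[
Q_V\ge\frac{\tau\nu^2}4(r^2+r'^2)-\iota\,\frac{2g^2}L=50\kappa(r^2+r'^2)-\iota\,\frac{2g^2}L,
\]
where $\iota=1$ if one of the two is the switching pair, and $\iota=0$ otherwise.

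In $W$, the pairs of weight $0$ are $(0,0)$, which corresponds to an edge with $t\ge T$. Thus $Q_W=0$ if $r=r'=0$. Otherwise we use \eqref{amp2}, together with $s\le2r_k$ and $s\|\Delta_{N-k-1}\|\le2r_k$, and obtain
\[
Q_W\ge-(8\kappa+2/L)(r^2+r'^2)\ge-9\kappa(r^2+r'^2).
\]
Since $Q_\Pi\ge0$, it follows that
\begin{equation}\label{total}
Q\ge Q_E+41\kappa(r^2+r'^2)-\iota\,\frac{2g^2}L.
\end{equation}

If one of the pairs belongs to iteration $N-1$, then $Q\ge41\kappa r_{N-1}^2-2C_1\ge0$ by \eqref{big}. Otherwise both components in $E$ lie on the graph of $G$, so $Q_E\ge0$, and only the case $\iota=1$ is left. By \eqref{start} and \eqref{const}, $g\le\kappa R$ and
\[
2g^2/L\le\tau^2\kappa^3R^2/8.
\]
If the other pair is old, then $Q_E\ge\kappa^3R^2/4$ by Step 1. If not, the component of its point in $E$ lies in $[z,\bar x^{K+1}]$. By \eqref{start} and \eqref{betaK}, the distance from this segment to $\bar y^K$ is
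\[
\kappa\big((1-\kappa)\beta_K-1\big)\|\bar x^K-z\|\ge\tau\kappa R/2.
\]
Both points lie in $Z$, so $Q_E\ge\frac\kappa2(\tau\kappa R/2)^2=\tau^2\kappa^3R^2/8$. In either case \eqref{total} gives $Q\ge0$. $\Box$
\vskip 2mm

The main result now follows by a category argument.

\begin{theorem}\label{thDense}
Let $C=\HH$ be separable and infinite-dimensional. Let $\gamma\in(1,2)$, $\sigma>0$ and $\rho,\mu\in(0,1)$, and let $\sigma L\ge L_0$, where $L_0=L_0(\gamma,\mu)$ is given by \eqref{const}. Let $X\subset\HH$ be countable. Then there is a dense $G_\delta$ subset of $\FL$ whose members $F$ have the following properties.
\begin{itemize}
\item[{\rm(a)}] $SOL(\HH,F)=\emptyset$.
\item[{\rm(b)}] For every $x^0$ in a dense $G_\delta$ subset of $\HH$ which contains $X$, the iterates $\{x^k\}$ of Algorithm \ref{MSEM} are dense in $\HH$ in the norm topology.
\item[{\rm(c)}] For these starting points $\{F(x^k)\}$ is dense as well. In particular, $\liminf\|x^k-y^k\|=0$ and $\limsup\|x^k-y^k\|=\infty$.
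\end{itemize}
\end{theorem}

\textit{Proof.}
We may assume that $\sigma=1$ and that $X$ is dense. Let $O_1,O_2,\dots$ be a base of nonempty open balls of $\HH$. Let $\mathcal U_j$ be the set of $(F,x^0)$ such that, for some $N$, the first $N$ iterations are regular and $x^N\in O_j$. This set is open by Lemma \ref{lemOpen}. For each $x^0$, its section $\{F\mid(F,x^0)\in\mathcal U_j\}$ is dense by Lemma \ref{lemSteer}. The set of $F$ whose range meets $O_j$ is also open, and it is dense by \eqref{Ft}. Intersect all these subsets of $\FL$ over $j\ge1$ and $x^0\in X$. By Baire's theorem, the intersection is a dense $G_\delta$ set.

Let $F$ belong to it. Then $\bigcap_j\{x^0\mid(F,x^0)\in\mathcal U_j\}$ is a $G_\delta$ set containing $X$, which proves (b). If $F$ had a zero, then \eqref{Fejer} would make the iterates bounded; this proves (a). Since $F$ is continuous and has dense range, it maps dense sets to dense sets. Finally, $\|x^k-y^k\|=\alpha_k\|F(x^k)\|$ with $\alpha_k$ bounded above and away from zero, and (c) follows. $\Box$

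\begin{remark}
\begin{itemize}
\item[{\rm(1)}] Theorem \ref{thEscape} shows that infinite dimension and a positive lower bound on $\sigma L$ are both needed in Theorem \ref{thDense}. The constant $L_0$ is large and has not been optimized.
\item[{\rm(2)}] For the same mappings $F$, the iterates of $x\mapsto x-F(x)/L$ tend to infinity in norm by \cite{BBR}. The returns are therefore a property of the method.
\item[{\rm(3)}] There is also a consequence for solvable problems. Under the assumptions of Theorem \ref{thDense}, let $x^0,p_1,\dots,p_m\in\HH$ and $\varepsilon>0$ be arbitrary. Then for some strongly monotone $F\in\FL$ the run from $x^0$ passes within $\varepsilon$ of $p_1,\dots,p_m$, in this order. Indeed, the dense runs constructed above are regular and do so. By Lemma \ref{lemOpen}, this persists for the mappings \eqref{Ft} with small $t$.
\end{itemize}
\end{remark}

\section{Final Remarks}\label{SecFin}

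We have examined what remains of the convergence theorem of \cite{DGJ} when the existence of a solution is dropped. The iterates tend to infinity in finite dimension, and outside a set of indices of density zero in general. In a separable infinite-dimensional space, with $\gamma\in(1,2)$ and $\sigma L$ large, they can be dense. Since the example is unconstrained, it applies equally to the projection and contraction method with the same backtracking rule.

The construction uses $\gamma>1$ to place $y^k$ on an edge of the polygon and to end both the polygon and the oscillation in a single step. It uses backtracking to accept stepsizes much larger than $1/L$. We do not know whether dense orbits exist for $\gamma\le1$, or for a general monotone mapping with a fixed stepsize $\alpha<1/L$.

\begin{thebibliography}{99}
\bibitem{ADLL} D. Applegate, M. D\'iaz, H. Lu and M. Lubin, Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming, arXiv:2102.04592.
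\bibitem{BBR} J.-B. Baillon, R. E. Bruck and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978), 1--9.
\bibitem{BGSB} G. Banjac, P. Goulart, B. Stellato and S. Boyd, Infeasibility detection in the alternating direction method of multipliers for convex optimization, J. Optim. Theory Appl. 183 (2019), 490--519.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
\bibitem{BT} H. H. Bauschke and T. T. Tung, Ces\`aro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.
\bibitem{CGR} Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318--335.
\bibitem{DGJ} Q.-L. Dong, A. Gibali and D. Jiang, A modified subgradient extragradient method for solving the variational inequality problem, arXiv:1801.00561.
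\bibitem{Edelstein} M. Edelstein, On non-expansive mappings of Banach spaces, Proc. Cambridge Philos. Soc. 60 (1964), 439--447.
\bibitem{GL} A. Genel and J. Lindenstrauss, An example concerning fixed points, Israel J. Math. 22 (1975), 81--86.
\bibitem{HLPR} N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, Proc. Conference on Learning Theory, 2019.
\bibitem{He} B. S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69--76.
\bibitem{Khobotov} E. N. Khobotov, Modification of the extragradient method for solving variational inequalities and certain optimization problems, USSR Comput. Math. Math. Phys. 27 (1987), 120--127.
\bibitem{Korpelevich} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody 12 (1976), 747--756.
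\bibitem{Pazy} A. Pazy, Asymptotic behavior of contractions in Hilbert space, Israel J. Math. 9 (1971), 235--240.
\bibitem{RT} D. Ravasini and D. K. Thimm, Generic nonexpansive Hilbert space mappings, preprint, 2024.
\bibitem{Rock70} R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970), 75--88.
\bibitem{Rock76} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.
\bibitem{SS1} M. V. Solodov and B. F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999), 59--70.
\bibitem{SS2} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323--345.
\bibitem{Sun} D. F. Sun, A class of iterative methods for solving nonlinear projection equations, J. Optim. Theory Appl. 91 (1996), 123--140.
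\bibitem{Valentine} F. A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67 (1945), 83--93.
\bibitem{YCGL} T. Yoon, S. Choudhury, E. Greenberg and N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581.
\end{thebibliography}

\end{document}
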